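Claude

*Autonomous unpublished manuscript*

UDC 519.35 — MATHEMATICS

# ON THE SIZE OF APPROXIMATE MULTIPLIERS FOR A POINT MASS IN A POLYHEDRON

**Abstract.** A point mass moves for a fixed time in a convex polyhedron with nonempty interior. Its acceleration lies in a polytope, and its end states obey linear conditions that bound the initial state. A linear function of the end states is maximized. Assuming feasibility but no constraint qualification, we ask how large multipliers must be to certify the optimal value with accuracy $\gamma$. If some optimal motion never touches three walls at once, as is always the case in the plane, a size polynomial in $1/\gamma$ suffices. Some planar problems with $m$ walls need degree at least $2^m-1$. For an explicit problem with integer data in the positive octant of $\mathbb R^3$, the least size is $2^{\Theta(1/\gamma)}$, and a tolerance $\delta$ in the constraints changes the optimal value by $\Theta(1/\log(1/\delta))$.

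---

With machine computation in view, Krivenkov $(^{1})$ proposed optimality conditions in which the adjoint function is absolutely continuous and all multipliers, including those of phase constraints, are bounded functions. For linear problems these conditions are sufficient. Without further hypotheses they are not necessary: phase constraints call for measures (see $(^{2})$), and even these may fail to exist in normal form. An approximate version survives, in which complementary slackness holds up to an error $\gamma$. Its worth for computation depends on how fast the multipliers grow as $\gamma\to0$.

The present paper studies this growth for a point mass between fixed flat walls. If an optimal motion meets at most two walls at a time, the growth is at most polynomial (Theorem 1), although there is no common degree (Theorem 2). With three walls it can be exponential, even if measures are admitted (Theorem 3).

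The question is dual to that of error bounds; for the related link between multipliers and exact penalties see $(^{3})$. Finite linear systems have linear error bounds $(^{4})$, and linear matrix inequalities have Hölder bounds $(^{5})$. Logarithmic bounds occur for the exponential cone $(^{6})$, where the data are already transcendental. Estimates for constrained trajectories such as $(^{7})$ assume an inward pointing velocity at every boundary state, which a point mass does not have.

Our examples borrow the repeated square roots of $(^{5})$ and unfold them in time, so that three linear inequalities produce infinitely many of them. Accumulating contacts with a constraint go back to the third-order example of Robbins $(^{8})$. The positive result rests on a reduction to motions with boundedly many pieces. A reduction of this kind was used in $(^{9})$ for time-optimal planar motion with separate bounds on the coordinates. Here the dimension and the polytope of accelerations are arbitrary, and we count the contacts of a motion of least energy, a vector analogue of the splines in $(^{10})$.

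I. **Problem C.** On $[0,T]$, find $y(t)\in\mathbb R^d$ and a bounded measurable $u(t)$ that give

$$\max\{G(\xi,\eta):\ \ddot y=u,\ h\geqslant0\}.$$

Here $x=(y,\dot y)$, $\xi=x(0)$, $\eta=x(T)$, and $G$ is linear. The column $h$ consists of three finite groups of affine functions with constant coefficients: $h^U(u)$, $h^X(y)$ and $h^E(\xi,\eta)$. Equalities are written as pairs of inequalities. With $f=(\dot y,u)$, this is a linear case of Problem B of $(^{1})$. Any solution of $\ddot y=u$ will be called a **motion**. The letters $C,c$ denote positive constants that depend only on the problem.

**Assumptions.** C$_1$. An admissible motion exists, the set $U=\{h^U\geqslant0\}$ is bounded, and $\xi$ is bounded on $\{h^E\geqslant0\}$.

C$_2$. The set $X=\{h^X\geqslant0\}$ has interior points, and the rows of $h^X$ correspond one to one to its facets, which we call **walls**.

**Tolerance.** A motion is **$\delta$-admissible** if $u\in U$ and all rows of $h^X,h^E$ are at least $-\delta$. By Hoffman's bound $(^{4})$, applied to $h^E$, such a motion has $|\xi|\leqslant C(1+\delta)$, and hence $|x(t)|\leqslant C(1+\delta)$. Let $V(\delta)$ be the maximum of $G$ over these motions, and put

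$$\Omega(\delta)=V(\delta)-V(0).$$

The function $\Omega$ is concave and nondecreasing. By weak compactness of the controls, the maximum is attained and $\Omega(\delta)\to0$ as $\delta\to0$.

**Multipliers.** The conditions of $(^{1})$ ask for an absolutely continuous row $\psi(t)$ and a bounded measurable row $\varepsilon(t)=(\varepsilon^U,\varepsilon^X,\varepsilon^E)$ such that

$$\dot\psi+\psi f'_x+\varepsilon h'_x=0,\qquad \psi f'_u+\varepsilon h'_u=0,\qquad \varepsilon\geqslant0,\tag{1}$$

$$G'_\xi+\psi(0)+\int_0^T\varepsilon h'_\xi\,dt=0,\qquad G'_\eta-\psi(T)+\int_0^T\varepsilon h'_\eta\,dt=0,\tag{2}$$

and such that $\varepsilon h=0$ on the optimal motion. We call $(\psi,\varepsilon)$ a **$\gamma$-system** if it satisfies (1), (2) and, on an optimal motion,

$$\int_0^T\varepsilon h\,dt\leqslant\gamma.\tag{3}$$

Integration by parts shows that under (1), (2) the number $\Lambda=G+\int_0^T\varepsilon h\,dt$ is the same for all motions. Thus $\Lambda$ is an upper bound for $V(0)$, and (3) says that $\Lambda\leqslant V(0)+\gamma$.

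Write $|\varepsilon|$ for the sum of the components of $\varepsilon$. Let $N(\gamma)$ be the infimum of $\operatorname{ess\,sup}|\varepsilon|$ over all $\gamma$-systems.

**Lemma 1.** *Let* C$_1$ *hold.*

a) *For every $\gamma$-system and every $\delta>0$, we have $\int_0^T|\varepsilon|\,dt\geqslant(\Omega(\delta)-\gamma)/\delta$.*

b) *If $0<\delta\leqslant1$ and $\Omega(\delta)\leqslant\gamma$, then $N(\gamma)\leqslant C(1+\gamma\delta^{-2})$.*

**Proof.** a) On a $\delta$-admissible motion,
$$G=\Lambda-\int\varepsilon h\,dt\leqslant V(0)+\gamma+\delta\int|\varepsilon|\,dt.$$

b) Take any motion with $u\in U$, and let $s\geqslant0$ be the least number for which it is $s$-admissible. Let $P$ be the integral of the sum of the negative parts of the rows of $h^X,h^E$. Each row is Lipschitz in $t$ with constant $C(1+s)$, so $P\geqslant cs^2/(1+s)$.

If $s\leqslant\delta$, then $G\leqslant V(0)+\gamma$. If $s>\delta$, then $P\geqslant cs\delta/2$, while concavity gives $G\leqslant V(0)+\gamma s/\delta$. With $M=2\gamma/(c\delta^2)$ we obtain in both cases $G-MP\leqslant V(0)+\gamma$.

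Now $G-MP$ is the minimum of
$$\Phi=G+\int_0^T(\varepsilon^Xh^X+\varepsilon^Eh^E)\,dt$$
over measurable $\varepsilon^X,\varepsilon^E$ with components in $[0,M]$. This set is convex and weak\* compact. The function $\Phi$ is affine and weak\* continuous on it, and is affine in the motion. By the minimax theorem $(^{11})$, a single choice of $\varepsilon^X,\varepsilon^E$ gives $\Phi\leqslant V(0)+\gamma$ for all motions with $u\in U$.

Define $\psi$ by the first equation of (1) and the second of (2), neither of which contains $\varepsilon^U$. Then $|\psi|\leqslant C(1+M)$ and
$$\Phi=\text{const}+a\xi+\int_0^T\psi f'_u u\,dt,$$
where $a$ is the left side of the first equation of (2). Since $\xi$ is unrestricted here, $a=0$.

For each $t$, let $\varepsilon^U(t)$ be the first optimal basic solution, in a fixed order of the bases, of the linear program dual to $\max_{u\in U}\psi(t)f'_uu$. This function is measurable, satisfies $|\varepsilon^U|\leqslant C|\psi|$, and completes (1). By linear programming duality, $\Lambda$ equals the supremum of $\Phi$ over motions with $u\in U$. This gives (3). ∎

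The proof of a) is unchanged if $\varepsilon^Xdt$ is replaced by a measure and $\psi$ by a function of bounded variation. All lower bounds below therefore hold also for the total mass of such multipliers.

II. **Two walls.** Fix a polytope $U\subset\mathbb R^d$, a time $\ell>0$ and an integer $0\leqslant q\leqslant d$. Let $R$ be the set of pairs $(x(0),x(\ell))$ over all motions on $[0,\ell]$ satisfying

$$u\in U,\qquad y_1\geqslant0,\ \dots,\ y_q\geqslant0.\tag{4}$$

We use the following facts about semialgebraic sets, that is, Boolean combinations of sets given by polynomial inequalities (see $(^{12})$). This class is preserved by quantification over real variables and by closure. A function with semialgebraic graph that tends to zero as $\delta\downarrow0$ is $O(\delta^\alpha)$ for some $\alpha>0$.

**Lemma 2.** *If $q\leqslant2$, the set $R$ is closed and semialgebraic.*

**Proof.** Closedness follows from weak compactness. Let $R_n\subset R$ be the part obtained from piecewise affine controls with at most $n$ pieces. These motions are piecewise polynomial and depend on finitely many parameters, so $R_n$ is semialgebraic. It suffices to find $n$, depending only on $U$, for which $R_n$ is dense in $R$. We treat $q=2$. For smaller $q$ one omits the terms belonging to the absent constraints.

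*Motions of least energy.* Small positive constants may be added to $y_1,y_2$. So it is enough to approximate the end states of a motion $\hat x$ with $\hat u\in U$ and $\hat y_1,\hat y_2>0$ on $[0,\ell]$. Minimize
$$\frac12\int_0^\ell|u|^2dt+\varkappa\,|x(\ell)-\hat x(\ell)|^2$$
(with Euclidean norms) subject to (4) and $x(0)=\hat x(0)$. A minimizer exists, and its final state tends to $\hat x(\ell)$ as $\varkappa\to\infty$. We shall bound the number of pieces of its control.

This problem is convex, and $\hat x$ satisfies the phase constraints strictly. By the multiplier theorem under Slater's condition ($(^{13})$, §8.3), there are measures $\mu_i\geqslant0$, carried by $\{y_i=0\}$, such that $u$ minimizes the cost minus $\sum_i\int y_i\,d\mu_i$ over all controls with values in $U$. Hence

$$u(t)=\Pi(\varphi(t)),\qquad \varphi(t)=a+bt+\sum_{i=1}^2e_i\int(s-t)_+\,d\mu_i(s),$$

where $\Pi$ is the Euclidean projection onto $U$, the $e_i$ are coordinate vectors, and $a,b\in\mathbb R^d$. In particular $u$ is continuous. For $i=1,2$ the function $\varphi_i$ is convex, and it is affine on each interval where $y_i>0$. The other components of $\varphi$ are affine.

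*The number of contacts.* Put $O=\{t\in(0,\ell):u_1(t)<0\}$. An interior zero of $y_1$ is a minimum, so $u_1\geqslant0$ there. Consequently $y_1>0$ on $O$, and $\varphi_1$ is affine on each component of $O$.

The map $\Pi$ is continuous and monotone, and is affine on each of finitely many convex polyhedra covering $\mathbb R^d$. By monotonicity $\Pi_1$ is nondecreasing in $z_1$. Writing $z'=(z_2,\dots,z_d)$, we therefore have
$$\{z:\Pi_1(z)<0\}=\{z:z_1<\Gamma(z')\}$$
for a function $\Gamma$ with values in $[-\infty,\infty]$.

This set is a Boolean combination of finitely many half-spaces, with boundaries of the forms $z_1=\alpha_i(z')$ and $\beta_j(z')=0$. Let $\lambda_1,\dots,\lambda_r$ list the affine functions $\alpha_i-\alpha_j$ and $\beta_j$; they depend only on $U$. On any set where their signs ($-$, $0$ or $+$) are fixed, $\Gamma$ is one of the $\alpha_i$ or a constant $\pm\infty$.

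Each function $\lambda_j(\varphi_2(t),\dots,\varphi_d(t))$ is a multiple of $\varphi_2$ plus an affine function. It is thus convex or concave, and two points cut $(0,\ell)$ into open intervals on which its sign is fixed. Hence at most $2r$ points cut $(0,\ell)$ into open intervals $J$ on which all these signs are fixed. The set $O\cap J$ is empty, or is all of $J$, or has the form
$$\{t\in J:\sigma(t)<0\},\qquad \sigma=\varphi_1+k\varphi_2+(\text{an affine function}),$$
with a constant $k$.

If $k\geqslant0$, then $\sigma$ is convex and this set is an interval. If $k<0$, then $\sigma$ is concave on each component of the set, because $\varphi_1$ is affine there. A component with both ends in $J$ would have $\sigma=0$ at its ends, and hence $\sigma\geqslant0$ inside, which is impossible. In all cases $O\cap J$ has at most two components, so $O$ has at most $4r+2$.

On a component of $\{y_1>0\}$ with both ends in $(0,\ell)$, the function $y_1$ cannot be convex. Such a component therefore contains a component of $O$. Thus $\{y_1>0\}$ has at most $4r+4$ components. The same argument applies to $y_2$.

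*The number of pieces.* It follows that boundedly many points cut $(0,\ell)$ into open intervals on which the set $I=\{i\leqslant2:y_i(t)=0\}$ is constant. On such an interval $u$ lies in the polytope $U_I=U\cap\{u_i=0,\ i\in I\}$, so it is also the projection of $\varphi$ onto $U_I$. This projection is piecewise affine and depends only on the components $\varphi_j$ with $j\notin I$, which are affine on the interval. Hence $u$ is piecewise affine, with a number of pieces bounded in terms of $U$. ∎

**Theorem 1.** *Let Problem C satisfy* C$_1$, C$_2$, *and suppose that some optimal motion never lies on three walls at once. Then there is $\alpha\in(0,1]$ such that*

$$\Omega(\delta)\leqslant C\delta^\alpha,\qquad N(\gamma)\leqslant C\gamma^{1-2/\alpha}\qquad(0<\delta,\gamma\leqslant1).$$

*The hypothesis on the optimal motion holds automatically if $d\leqslant2$.*

**Proof.** Let $y^*$ be that motion. By compactness there are a partition $0=s_0<\dots<s_p=T$ and sets $I_j$ of at most two walls with the following properties. The walls in $I_j$ have a common point, and $y^*$ touches no other wall during $[s_{j-1},s_j]$. By C$_2$, the normals of the walls in $I_j$ are linearly independent.

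Define $W(\delta)$ like $V(\delta)$, but retain on $[s_{j-1},s_j]$ only the walls in $I_j$. Then $W\geqslant V$. Also $W(0)=V(0)$: otherwise a convex combination of $y^*$ and a better motion, the latter taken with small weight, would be admissible and better than $y^*$.

On the $j$-th interval take the functions $h^X_i(y)+\delta$, $i\in I_j$, as the first coordinates of an affine coordinate system whose linear part does not depend on $\delta$. Lemma 2 shows that the tuples $(\delta,x(s_0),\dots,x(s_p))$, $0\leqslant\delta\leqslant1$, arising from the motions that define $W(\delta)$ form a compact semialgebraic set. So $W$ has a semialgebraic graph and is continuous at zero. Therefore
$$\Omega(\delta)\leqslant W(\delta)-W(0)\leqslant C\delta^\alpha,$$
where we may assume $C\geqslant1$ and $\alpha\leqslant1$. Now apply Lemma 1b) with $\delta=(\gamma/C)^{1/\alpha}$. Finally, for $d\leqslant2$ no point lies on three facets. ∎

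III. **The degree of the polynomial.** The exponent in Theorem 1 cannot be chosen independently of the problem, even in the plane.

**Theorem 2.** *For each $m\geqslant1$ there is a Problem C with $d=2$ and $m$ walls, satisfying* C$_1$, C$_2$, *such that for all small $\delta,\gamma>0$*

$$\Omega(\delta)\geqslant c\,\delta^{2^{-m}},\qquad N(\gamma)\geqslant c\,\gamma^{1-2^m}.$$

**Proof.** Put $\theta=\pi/(2m+2)$ and $t_0=0$. For $1\leqslant k\leqslant m+1$ put
$$n_k=(\cos k\theta,\sin k\theta),\qquad t_k=t_{k-1}+\sin\theta\cos^{k-1}\theta.$$
Let $U$ be the convex hull of the $n_k$, let $T=t_{m+1}$, and prescribe $y(0)=0$, $\dot y(0)=(0,-1)$. Let $y^*$ be the motion with $u=n_k$ on $[t_{k-1},t_k]$. By induction $\dot y^*(t_k)=\cos^k\theta\,(\sin k\theta,-\cos k\theta)$, which is orthogonal to $n_k$. Take

$$h^X_j(y)=\langle n_j,y-y^*(t_j)\rangle\quad(1\leqslant j\leqslant m),\qquad G=\langle n_{m+1},\dot y(T)\rangle.$$

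Since $\langle n_j,n_k\rangle\geqslant\sin\theta$, we have

$$h^X_j(y^*(t))\geqslant\tfrac12\sin\theta\,(t-t_j)^2.\tag{5}$$

This gives C$_1$. It also gives C$_2$, since $y^*(0)$ is interior and only the $j$-th row vanishes at $y^*(t_j)$.

The only maximizer of $\langle n_j,\cdot\rangle$ on $U$ is $n_j$. The constraints at the times $t_1,\dots,t_m$ therefore force, one after another, every admissible motion to equal $y^*$ on $[0,t_m]$. Hence $V(0)=0$.

Now advance the switch at $t_k$ by $r_k=\rho\,\delta^{2^{-k}}$ for $1\leqslant k\leqslant m$, where $\delta\leqslant1$ and $\rho>0$ is a small constant. This adds $\sum_k(n_{k+1}-n_k)p_k(t)$ to $y^*$, where
$$r_k(t-t_k)_+\leqslant p_k(t)\leqslant r_k(t-t_k+r_k)_+ .$$
Consider the effect on the $j$-th row.

- The terms with $k>j$ are $O(\rho)$ and vanish for $t\leqslant(t_j+t_{j+1})/2$. One half of the right side of (5) absorbs them.
- The term $k=j$ vanishes for $t\leqslant t_j-r_j$. Together with the other half of (5), it is at least $-C_1r_j^2$.
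- The terms with $k<j$ are nonnegative, since then $\langle n_j,n_{k+1}-n_k\rangle>0$. If $j\geqslant2$ and $t\geqslant t_j-r_j$, the term $k=j-1$ is at least $c_1r_{j-1}$.

The constants $C_1,c_1$ do not depend on $\delta$ or on small $\rho$. For small $\rho$ we have $C_1r_1^2\leqslant\delta$, and $C_1r_j^2\leqslant c_1r_{j-1}$ for $j\geqslant2$. So the motion is $\delta$-admissible. Its value is
$$G=\sum_k\langle n_{m+1},n_{k+1}-n_k\rangle r_k\geqslant c\,\delta^{2^{-m}}.$$
It remains to apply Lemma 1a) with $\delta=(2\gamma/c)^{2^m}$. ∎

IV. **Three walls.** In Theorem 2 each wall contributes one square root. Near a vertex in space, the same three walls can be used infinitely often. We number the coordinates $0,1,2$, read coordinate indices and the superscripts of $a^k$ modulo 3, and use the maximum norm in $\mathbb R^3$.

**Problem D.** On $[0,3]$, maximize $G=\dot y_0(3)+\dot y_1(3)+\dot y_2(3)$ subject to

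$$\ddot y\in U,\qquad y\geqslant0,\qquad y(0)=(4,2,0),\qquad \dot y(0)=(-8,2,0),$$

where $U$ is the tetrahedron with vertices

$$a^0=(8,-6,1),\quad a^1=(1,8,-6),\quad a^2=(-6,1,8),\quad b=(7,7,7).$$

Put $t_k=2-2^{1-k}$ and $\ell_k=t_{k+1}-t_k=2^{-k}$ for $k\geqslant0$. Let $u^*=a^k$ on $[t_k,t_{k+1})$ and $u^*=b$ on $[2,3]$. For $t=t_k+s$ with $0\leqslant s\leqslant\ell_k$, the corresponding motion is

$$y^*_k=4(\ell_k-s)^2,\qquad y^*_{k+1}=2\ell_k^2+2\ell_ks-3s^2,\qquad y^*_{k+2}=\tfrac12s^2.\tag{6}$$

Indeed, at $s=\ell_k$ these functions have values $0,\,4\ell_{k+1}^2,\,2\ell_{k+1}^2$ and derivatives $0,\,-8\ell_{k+1},\,2\ell_{k+1}$, as the next interval requires. They are nonnegative, and $y^*(2)=\dot y^*(2)=0$. Thus $y^*$ is admissible with $G=21$, and C$_1$, C$_2$ hold. The motion lies on three walls only at $t=2$.

In the next two lemmas $0<\delta\leqslant1/4$ and $L=\log_2(1/\delta)$.

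**Lemma 3.** *In Problem D, $V(0)=21$ and $V(\delta)\leqslant21+C/L$.*

**Proof.** Checking the four vertices and using convexity, we find that for $u\in U$

$$|u-a^k|\leqslant14,\qquad |u-a^k|\leqslant13\,(8-u_k).\tag{7}$$

For a $\delta$-admissible motion put $\Delta=y-y^*$ and

$$E_k=\frac{\delta+|\Delta(t_k)|}{\ell_k^2}+\frac{|\dot\Delta(t_k)|}{\ell_k},\qquad m_k=\int_{t_k}^{t_{k+1}}|u-a^k|\,dt.$$

Then $E_0\leqslant3\delta$. Since $y_k(t_{k+1})\geqslant-\delta$ and $y_k^*(t_{k+1})=0$, Taylor's formula gives
$$\int_{t_k}^{t_{k+1}}(t_{k+1}-t)(8-u_k)\,dt\leqslant\ell_k^2E_k.$$
A function $g$ on this interval with $0\leqslant g\leqslant14$ and integral $m_k$ satisfies $\int(t_{k+1}-t)g\,dt\geqslant m_k^2/28$. So (7) yields $m_k^2\leqslant364\,\ell_k^2E_k$, and also $m_k\leqslant14\ell_k$. With $F_k=\min(1,E_k)$ we get
$$m_k\leqslant20\,\ell_k\sqrt{F_k}.$$

Integration over the same interval gives $E_{k+1}\leqslant6E_k+6m_k/\ell_k$. Hence $F_{k+1}\leqslant126\sqrt{F_k}$, and by induction $F_k\leqslant126^2\,\delta^{2^{-k}}$. Therefore

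$$\sum_{k\geqslant0}m_k\leqslant C\sum_{k\geqslant0}2^{-k}\,2^{-L2^{-k-1}}\leqslant4C\int_0^\infty2^{-Ls}ds=\frac{4C}{L\ln2},$$

where the $k$-th term is compared with the integral over $[2^{-k-2},2^{-k-1}]$.

The sum of the coordinates of $u$ is at most 21, so $G\leqslant21+3\delta+3\sum m_k$. This proves the estimate. For $\delta=0$ the same recursion gives $m_k=0$ for all $k$, so $V(0)=21$. ∎

**Lemma 4.** *Problem D has a $\delta$-admissible motion with $G\geqslant21+18/L$. It satisfies the initial conditions exactly, and $y(t)\geqslant0$ whenever $|t-1|>\sqrt\delta/2$.*

**Proof.** Let $K=\lfloor\log_2L\rfloor\geqslant1$. For $1\leqslant k\leqslant K$ put
$$r_k=\ell_k\,\delta^{2^{-k}}\leqslant\ell_k/2,\qquad J_k=[t_k-r_k,\,t_k+r_k].$$
These intervals are disjoint. Replace $u^*$ by $b$ on each of them. On $J_k$ the acceleration changes by the following amounts.

| coordinate | left half of $J_k$ | right half of $J_k$ |
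|---|---|---|
| $k-1$ | $-1$ | $6$ |
| $k$ | $13$ | $-1$ |
| $k+1$ | $6$ | $13$ |

The effects of the replacements on $y$ add up. The $k$-th replacement acts as follows.

- The increment of $y_{k+1}$ is nonnegative.
- The increment of $y_k$ is nonnegative, and is at least $12r_k(t-t_k)$ for $t\geqslant t_k$.
- The increment of $y_{k-1}$ at $t_k+s\in J_k$ is $-\frac12(s+r_k)^2+\frac72s_+^2\geqslant-\frac7{12}r_k^2$. At the right end of $J_k$ it has value $\frac32r_k^2$ and derivative $5r_k$, so it is positive afterwards.

Thus only the coordinate $y_{k-1}$ on $J_k$ can become negative. For $k\geqslant2$ it does not, because there the preceding replacement has raised it by at least $12r_{k-1}\ell_k=24r_k^2$. For $k=1$ it is at least $-r_1^2=-\delta/4$, and $J_1=\{|t-1|\leqslant\sqrt\delta/2\}$.

Finally, the coordinates of $b$ sum to 21 and those of $a^k$ sum to 3. With $z=L/2^K\in[1,2)$ we obtain
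$$G-21=36\sum_{k=1}^K r_k\geqslant36\,r_K=\frac{36\,z2^{-z}}{L}\geqslant\frac{18}{L}.\qquad∎$$

**Theorem 3.** *In Problem D, for $0<\delta\leqslant1/4$ and $0<\gamma\leqslant1$,*

$$\frac{18}{\log_2(1/\delta)}\leqslant\Omega(\delta)\leqslant\frac{C}{\log_2(1/\delta)},\qquad\quad \frac\gamma3\,2^{9/\gamma}\leqslant N(\gamma)\leqslant2^{C/\gamma}.$$

*Every $\gamma$-system has total mass at least $\gamma\,2^{9/\gamma}$, even if measures are admitted as multipliers of the phase constraints.*

**Proof.** The bounds on $\Omega$ are Lemmas 3 and 4. For $\delta=2^{-9/\gamma}$ we have $\Omega(\delta)\geqslant2\gamma$, so Lemma 1a) gives the lower bounds on the mass and on $N$. For $\delta=2^{-C/\gamma}$ with $C$ large we have $\Omega(\delta)\leqslant\gamma$, so Lemma 1b) gives the upper bound after enlarging $C$. ∎

For example, the tolerance $\delta=2^{-52}$ raises the optimal value 21 by more than $1/3$.

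The second order of the dynamics is essential. For $\dot y\in U$, with end conditions on $y$, every motion can be replaced by its chord. The problem then becomes a finite linear program, and $\Omega(\delta)\leqslant C\delta$ for any number of walls. We do not determine whether some Problem C in $\mathbb R^3$ has faster growth than Problem D.

**Corollary 1.** *Every Problem C in $\mathbb R^d$ satisfying* C$_1$, C$_2$ *has $\gamma$-systems of size polynomial in $1/\gamma$ if and only if $d\leqslant2$.*

This follows from Theorems 1 and 3, idle coordinates being added to Problem D when $d>3$.

**Corollary 2.** *Let $n\geqslant7$ be an integer not divisible by 3. In Problem D impose $y\geqslant0$ only at the times $3j/n$, $0\leqslant j\leqslant n$. Then the optimal value exceeds 21 by at least $9/\log_2n$ and by at most $C/\log_2n$.*

For the lower bound take $\delta=n^{-2}$ in Lemma 4, and note that every node is at distance at least $1/n$ from $t=1$. For the upper bound, $\ddot y_i\leqslant8$ gives $y_i\geqslant-9/n^2$ between the nodes, and Lemma 3 applies.

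## REFERENCES

1. Yu. P. Krivenkov, *On a certain form of optimality conditions*, Dokl. Akad. Nauk SSSR (1969).
2. A. Ya. Dubovitskii, A. A. Milyutin, *Zh. Vychisl. Mat. i Mat. Fiz.*, **5**, No. 3 (1965).
3. M. V. Dolgopolik, *Exact penalty functions for optimal control problems II*, arXiv:1909.09886.
4. A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, **49** (1952).
5. J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., **10** (2000).
6. S. B. Lindstrom, B. F. Lourenço, T. K. Pong, *Error bounds, facial residual functions and applications to the exponential cone*, Math. Program., **200** (2023).
7. P. Bettiol, A. Bressan, R. Vinter, *On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples*, SIAM J. Control Optim., **48** (2010).
8. H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., **31** (1980).
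9. J. Canny, A. Rege, J. Reif, *An exact algorithm for kinodynamic planning in the plane*, Discrete Comput. Geom., **6** (1991).
10. A. L. Dontchev, *Best interpolation in a strip*, J. Approx. Theory, **73** (1993).
11. Ky Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. USA, **39** (1953).
12. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
13. D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.
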